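\documentclass[aps,prl,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eg}{\epsilon_g}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\begin{document}

\title{Exact Amplitude and Critical Breakdown of the Soft-Mode Law\\
in Over-realizable On-line Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A soft committee machine with more hidden units than its teacher has been predicted to learn with a generalization error proportional to $\alpha^{-2}$, where $\alpha$ is the number of examples per input dimension. We prove this law for the full order parameter equations, for every teacher width $M$, every student width $K=2M,3M,\dots$, and every learning rate below a critical value. The amplitude selected by almost every converging trajectory is found exactly for $M=1$, and up to a relative correction $O(1/K)$ for every $M$. At the critical learning rate the law breaks down: the error cannot decay faster than $\alpha^{-1}$, and wide students attain this exponent with an amplitude that we compute. Above the critical rate, perfect learning is impossible.
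\end{abstract}

\maketitle

Neural networks are commonly trained with many more hidden units than their task requires, and it is natural to ask how this surplus affects the speed of learning. Statistical mechanics addresses the question in the student-teacher scenario. For a large input dimension, on-line learning of a two-layer network reduces to differential equations for a finite set of overlaps \cite{BS,SS,Goldt}. If student and teacher have the same width, the final approach to the teacher is exponential up to a maximal learning rate \cite{BS,SS}.

Richert, Worschech and Rosenow \cite{RWR} normalized the outputs so that several student units share each teacher unit. They found soft modes, which slow the decay of the generalization error to $\eg\propto\alpha^{-2}$. Besides numerical evidence, they gave a self-consistent asymptotic solution for two teacher and four student units, within a four-parameter ansatz and to first order in the learning rate. Power laws have since been proved in related models. For ReLU units, Xu and Du \cite{XD} obtained the order $t^{-3}$ with one teacher unit, and Zhu, Liu and Cevher \cite{ZLC} an upper bound of this order with several. Rates for quadratic units appear in \cite{MBB}, and the geometry of quartic minima is used to accelerate gradient descent in \cite{DDJ,WCF}. These rates concern gradient flow or gradient descent, where the fluctuations caused by single examples are absent.

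Here we treat the model of \cite{RWR} without an ansatz and without expanding in the learning rate. We find exactly for which learning rates the inverse-square law holds, calculate its amplitude, and show that a different power law takes over at the end of this range. Our starting point is the separation into fast and soft modes of \cite{RWR}, whose counterpart in optimization is the ravine of \cite{DDJ}.

The teacher has orthonormal vectors $B_1,\dots,B_M\in\mathbb R^N$. The student has vectors $J_1,\dots,J_K$, where $K=ZM$ with an integer $Z\ge2$. Brackets denote averages over a standard Gaussian input $\xi$. With $g(x)=\operatorname{erf}(x/\sqrt2)$, the normalization of \cite{RWR} gives
\begin{equation}
\eg=\frac{\av{e^2}}{2M},\qquad
e=\frac1Z\sum_{k}g(J_k\cdot\xi)-\sum_m g(B_m\cdot\xi).
\end{equation}
At learning rate $\eta$, one example changes $J_k$ by $-\eta\,e\,g_k'\,\xi/(NK)$, where $g'_k=g'(J_k\cdot\xi)$. Put $\lambda=\eta/K$, and let a dot denote the derivative in $\tau=\eta\alpha/K$, where $\alpha N$ is the number of examples. For $N\to\infty$ the overlaps $R_{km}=J_k\cdot B_m$ and $Q_{ik}=J_i\cdot J_k$ obey \cite{SS,RWR}
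\begin{equation}\label{ode}
\dot R_{km}=-\av{e\,g'_k\,B_m\cdot\xi},\qquad
\dot Q_{ik}=-\av{e\,(g_i'J_k+g_k'J_i)\cdot\xi}+\lambda\av{e^2g_i'g_k'} .
\end{equation}
The analytical solution of \cite{RWR} omits the last term. A \emph{state} is a pair $(R,Q)$ with $Q-RR^T\succeq0$, and we represent it by vectors in $\mathbb R^{M+K}$. The flow maps states to states. By the closed formulas of \cite{SS}, its right-hand side and $\eg$ are analytic in a neighborhood of every state. A state is \emph{perfect} if each $B_m$ is copied by a group of exactly $Z$ students. We call a solution \emph{learning} if its initial student vectors are pairwise distinct and $\eg\to0$.

To state the results, write $x_m=B_m\cdot\xi$, $\psi_m=g'(x_m)$ and $\phi_m=g''(x_m)=-x_m\psi_m$. A dot between matrices denotes the trace inner product, and $\{\cdot,\cdot\}$ is the anticommutator. Let $\Gamma=\av{\psi\psi^T}\succ0$. On symmetric $M\times M$ matrices define
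\begin{equation}\label{L}
\cL F=-\{\Gamma,F\}+\lambda\av{(\psi\cdot F\psi)\,\psi\psi^T},\qquad
\lambda_c=\min_{F\neq0}\frac{2\tr(\Gamma F^2)}{\av{(\psi\cdot F\psi)^2}},\qquad \eta_c=K\lambda_c .
\end{equation}
The operator $\cL$ is self-adjoint, and it is negative definite exactly when $\lambda<\lambda_c$. This is the linear stability condition familiar from the realizable case \cite{SS,DB}. For $M=1$ it gives the value $\lambda_c=\pi\sqrt{5/3}$ of \cite{BS}. For $\lambda<\lambda_c$ set
\begin{equation}
\Omega=-\cL^{-1}\Gamma,\qquad
\chi=1+\lambda\,\frac{\av{\phi_1^2\;\psi\cdot\Omega\psi}}{\av{\phi_1^2}} .
\end{equation}
By permutation symmetry, $\Omega$ has at most two distinct entries. Hence $\chi$ is a rational function of $\lambda$, fixed by at most two linear equations and the moments
\begin{equation}\label{mom}
\av{\psi_1^j}=\frac{(2/\pi)^{j/2}}{\sqrt{j+1}},\qquad
\av{x_1^2\psi_1^j}=\frac{\av{\psi_1^j}}{j+1},\qquad
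\kappa:=\frac{\av{\phi_1^2}}2=\frac{\av{\psi_1^2}}6=\frac1{3\sqrt3\,\pi}.
\end{equation}

\medskip\noindent\textbf{Theorem 1.} {\itshape Let $0<\eta<\eta_c$. Each perfect state attracts all nearby states. For every learning solution the limit
\begin{equation}\label{amp}
\lim_{\alpha\to\infty}\alpha^2\eg=\frac{3\sqrt3\,\pi K^2}{32M\eta^2}\,\big[(K-M)\chi+\Delta\big]
\end{equation}
exists and is positive and finite. The correction $\Delta$ defined by \eqref{amp} has the following properties.

(a) Outside a Lebesgue null set of initial states, $|\Delta|$ is bounded by a constant depending only on $M$ and $\lambda$.

(b) For $M=1$, outside such a null set, the square bracket equals
\[
K+1+\frac{3(5K-1)}{25}\,\frac{\eta}{\eta_c-\eta}.
\]

(c) For all $M$ and $K$, if the initial state is invariant under permutations within each group, then $\Delta=0$.

\noindent The same holds when the last term of \eqref{ode} is omitted, with $\chi=1$ and with the value $K+1$ in (b).}
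\medskip

Case (c) arises when a perfect state is perturbed by independent isotropic random vectors of equal length before $N\to\infty$ is taken.

At $\lambda=\lambda_c$, as shown below, the kernel of $\cL$ is spanned by a matrix $W\succ0$, normalized by $\tr W^2=1$. Put $\omega=\psi\cdot W\psi$ and
\begin{equation}\label{bs}
b_0=\frac{\lambda_c}M\av{\omega^2},\quad b_1=\lambda_c\av{\omega\psi_1^2},\quad b_2=\lambda_c\av{\omega\phi_1^2},\quad
C_*=\frac{b_1b_2}{4\lambda_c\,[\,8\kappa b_0-b_2(b_1+b_2)\,]} .
\end{equation}
The constant $C_*$ depends only on $M$. For $M=1$ it equals $15/(128\lambda_c)$.

\medskip\noindent\textbf{Theorem 2.} {\itshape For $\eta>\eta_c$ there is no learning solution. For $\eta=\eta_c$ the following hold.

(a) Every learning solution has $\liminf\alpha\eg>0$.

(b) For every $M$ we have $0<C_*<\infty$. For all sufficiently large $K$ there is an open set of initial states, with a perfect state in its closure, on which both $\liminf\alpha\eg$ and $\limsup\alpha\eg$ equal $C_*+O(1/K)$.

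(c) For $M=1$ and every $K\ge2$, the perfect state attracts all nearby states, and every learning solution has $\eg\asymp\alpha^{-1}$.}
\medskip

We begin the proofs with three preliminary facts. The letters $c,C$ denote positive constants, which may depend on $M$, $K$ and $\lambda$ unless stated otherwise.

First, replacing $F$ by $(F^2)^{1/2}$ cannot increase the quotient in \eqref{L}. So there is a minimizer $W\succeq0$, and it satisfies
\begin{equation}\label{W}
\{\Gamma,W\}=\lambda_c\av{\omega\psi\psi^T}.
\end{equation}
If $Wh=0$, then $\av{\omega(\psi\cdot h)^2}=0$, and analyticity forces $h=0$. Thus every nonzero semidefinite solution of \eqref{W} is definite. A kernel of dimension two or more would contain a nonzero singular semidefinite matrix. Hence $W$ is unique, and therefore permutation invariant.

Second, $\eg\to0$ implies convergence to a perfect state. Along a subsequence of any sequence of times tending to infinity, each $g(J_k\cdot\xi)$ tends almost everywhere either to some $g(\bar J_k\cdot\xi)$ or to the sign of a linear form. The sum of the sign functions is odd, takes finitely many values and agrees almost everywhere with a continuous function, so it vanishes. Differentiate the remaining identity along a generic ray. Gaussians of different widths are linearly independent, so $\#\{\bar J_k=B_m\}-\#\{\bar J_k=-B_m\}=Z$ for each $m$. Since $K=ZM$, the limit is perfect. There are finitely many perfect states and the solution is continuous, so it converges to one of them.

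Third, $e$ and $g''$ are bounded. By \eqref{ode} and the Cauchy--Schwarz inequality, $d=|J_i-J_k|^2$ therefore satisfies $|\dot d|\le C\sqrt{\eg}\,d$. Distinct students can merge only if
\begin{equation}\label{div}
\int^\infty\!\sqrt{\eg}\,d\tau=\infty ,
\end{equation}
so \eqref{div} holds for every learning solution.

We now introduce coordinates near a perfect state. Write the students of group $m$ as $J_{mi}=B_m+v_m+u_{mi}$ with $\sum_iu_{mi}=0$. Let $U_m$ be the matrix $Z^{-1/2}(u_{m1},\dots,u_{mZ})$, restricted to the $(Z-1)$-dimensional space of vectors with zero sum. Put $S_m=U_mU_m^T$. Products of such $M$-tuples are taken componentwise. The symbols $\parallel$ and $\perp$ refer to the span of the teacher vectors and its complement. Define
\[
A_m=U_m^\parallel,\quad y_m=v_m^\perp\cdot\xi,\quad \zeta_m=(U_m^\perp)^T\xi,\qquad
F=\av{yy^T},\quad D=\av{y\zeta^T},\quad G=\av{\zeta\zeta^T}.
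\]
Then $(v^\parallel,A,F,D,G)$ are coordinates equivalent to $(R,Q)$. The matrix $G$ has size $n=K-M$. We denote its diagonal blocks by $G_m$ and its block diagonal part by $G^d$. Let $\bar g_m$ be the mean of the $g'_{mi}$ in group $m$, and let $\tilde g_m=Z^{-1/2}(g'_{mi}-\bar g_m)_i$. Equation \eqref{ode} consists of the motion
\begin{equation}\label{vec}
\dot v_m=-\av{e\,\bar g_m\,\xi},\qquad \dot U_m=-\av{e\,\xi\,\tilde g_m^T},
\end{equation}
and the additional terms $\lambda\av{e^2\bar g\bar g^T}$, $\lambda\av{e^2\bar g\tilde g^T}$, $\lambda\av{e^2\tilde g\tilde g^T}$ in $\dot F$, $\dot D$, $\dot G$, respectively.

The leading contributions to $e$ are
\[
\ell_v=\sum_m\psi_m\,v_m\cdot\xi\qquad\text{and}\qquad
\frac12\sum_m\phi_m\,\xi^TS_m\xi=\ell_{\cP S}+r_S .
\]
For any tuple $S$ of symmetric matrices, the linear map $\cP$ is defined by requiring $r_S$ to be orthogonal to all $\ell_v$. Define symmetric operators $H$ and $\cT$ by $\av{\ell_v^2}=v\cdot Hv$ and $\av{r_S^2}=S\cdot\cT S$. Both are positive definite. Indeed, suppose that $\sum_m\psi_m(v_m\cdot\xi-\frac12x_m\xi^TS_m\xi)$ vanishes identically. On a generic ray the $\psi_m$ are Gaussians of different widths, so each polynomial factor vanishes, and $v=0$, $S=0$. The operator $H$ preserves the splitting into $\parallel$ and $\perp$, and acts as $\Gamma$ on $v^\perp$.

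The parallel, mixed and perpendicular blocks $S^\parallel,S^\times,S^\perp$ contribute Hermite polynomials of degree $0,1,2$ in $\xi^\perp$ to $r_S$. Here we use that $\phi_m$ is itself of the form $\ell_v$, so that $r_{S^\perp}=\frac12\sum_m\phi_m(\xi^TS_m^\perp\xi-\tr S_m^\perp)$. For every bounded weight $\mu(x)$ that is even in each $x_m$, it follows that
\begin{equation}\label{blocks}
\av{\mu r_S^2}=\av{\mu r_{S^\parallel}^2}+\av{\mu r_{S^\times}^2}+\frac12\sum_m\av{\mu\phi_m^2}\,|S_m^\perp|^2 .
\end{equation}
The first form does not depend on $K$. The second is a direct sum of copies of one $K$-independent form, one copy for each perpendicular direction. Thus $\cT$ preserves the three blocks, equals $\kappa$ on the last, and has upper and positive lower bounds independent of $K$. For $S=UU^T$ we have
\begin{equation}
r_{S^\times}=\tilde a\cdot\zeta,\qquad\text{where}\quad a=(\phi_mA_m^Tx)_m,\quad \tilde a=a-\av{a\psi^T}\Gamma^{-1}\psi .
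\end{equation}

In order to separate the fast from the soft modes, give $A,G,v^\parallel,D,F$ the weights $1,2,2,3,4$. These are the powers of $\varepsilon$ they acquire under $U\to\varepsilon U$, $v\to\varepsilon^2v$. Let $O_j$ denote a function whose Taylor monomials all have weight at least $j$. Since all derivatives of $g$ are bounded, Taylor terms can be computed by expanding under the average. With $z=v+\cP S$,
\[
e=\ell_z+r_S+O(\varepsilon^3),\qquad \bar g_m=\psi_m+O(\varepsilon^2),\qquad \tilde g_m=\phi_mU_m^T\xi+O(\varepsilon^2).
\]
To leading order \eqref{vec} becomes $\dot z=-Hz$ and $\dot U=-2(\cT S+\cP^THz)U$. The additional terms in $\dot F,\dot D,\dot G$ have weights $4,5,6$. The substitution $Y=(I-2\cP^Tz)U$ removes $z$ from the leading equation for $U$. The parallel components and perpendicular overlaps of $(z,Y)$ are polynomials in the old coordinates, with a unipotent Jacobian at the origin. They are therefore local coordinates with the same weights. Until we come to $\eta=\eta_c$, the symbols $A,G,D,F,S$ refer to $(z,Y)$. We obtain
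\begin{subequations}\label{nf}
\begin{align}
\dot z^\parallel&=-Hz^\parallel+O_3,\qquad \dot D=-\Gamma D+O_4,\label{nfa}\\
\dot F&=\cL F+\lambda\big\langle[(\ell_{z^\parallel}+r_S)^2+2\psi\cdot D\tilde a]\,\psi\psi^T\big\rangle+O_5,\label{nfb}\\
\dot Y&\simeq-2(\cT S)Y,\label{nfc}\\
2M\eg&=z^\parallel\cdot Hz^\parallel+\Gamma\cdot F+S\cdot\cT S+O_5 .\label{nfd}
\end{align}
\end{subequations}
Equation \eqref{nfc} means that $\dot A$ and $\dot G$ are those induced by this motion, up to $O_4$ and $O_5$. Put $\rho=|Y|^2$ and $w=|z|+\rho$. On states near the origin, $O_j=O(w^{j/2})$ and $\eg\asymp w^2$.

These equations locate the threshold. By \eqref{W}, $\cL W=(\lambda-\lambda_c)\av{\omega\psi\psi^T}$ is definite for $\lambda\neq\lambda_c$, with the sign of $\lambda-\lambda_c$. For $\lambda>\lambda_c$ consider
\[
\Psi=W\cdot F+2\lambda\av{\omega\,\psi\cdot\Gamma^{-1}D\tilde a}.
\]
It satisfies $|\Psi|\le Cw^2$ and, near the origin,
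\[
\dot\Psi=F\cdot\cL W+\lambda\av{\omega(\ell_{z^\parallel}+r_S)^2}+O_5\ge cw^2 .
\]
On a converging solution $\Psi$ must increase to zero, and $\dot\Psi\ge c|\Psi|$ makes this convergence exponential. Then $\int_\tau^\infty w^2\le C|\Psi|$ is exponentially small, so $w$ is integrable. This contradicts \eqref{div} and proves the first assertion of Theorem 2.

For $0\le\lambda<\lambda_c$, let $V=W\cdot F+C_0|z^\parallel|^2\asymp|z|^2$ with $C_0$ large. The value $\lambda=0$ covers the equations without the last term of \eqref{ode}. Since $|D||A|\le C|z|\rho$, we have near the origin
\begin{equation}\label{lyap}
\dot V\le-cV+C\rho^2,\qquad \dot\rho=-4S\cdot\cT S+O(w^{5/2}),\qquad S\cdot\cT S\asymp\rho^2 .
\end{equation}
For large $C_1$ the derivative of $V+C_1\rho$ is at most $-cw^2$, which proves attraction. For large $C_2$ the region $V\le C_2\rho^2$ is forward invariant near the origin, and outside it $V$ decays exponentially. By \eqref{div}, a learning solution must enter this region. There $-\dot\rho\asymp\rho^2$. Together with \eqref{nfa} this gives
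\begin{equation}\label{sizes}
\rho\asymp w\asymp\tau^{-1},\qquad z^\parallel=O(\tau^{-3/2}),\qquad D=O(\tau^{-2}).
\end{equation}

To show that the amplitude exists, put $X=2\sqrt\tau\,Y$ and $\Sigma=XX^T$. The order parameters of $X$ are $\bx=(\hat A,\hat G)=(2\sqrt\tau A,4\tau G)$. Let a prime denote the derivative in $u=\ln\tau$. Then $\bx'=\mathcal V(\bx)+O(e^{-u/2})$, where the polynomial vector field $\mathcal V$ is induced by
\begin{equation}\label{grad}
X'=\tfrac12(I-\cT\Sigma)X=-\tfrac12\nabla\Phi,\qquad \Phi=\tfrac14\Sigma\cdot\cT\Sigma-\tfrac12\tr\Sigma .
\end{equation}
Let $d=|\nabla\Phi|+e^{-u/4}$, so that $|\bx'|\le Cd$. Since $\Phi$ is also a polynomial in $\bx$, the derivative of $\Phi+Ce^{-u/2}$ is at most $-cd^2$ for large $C$. Let $\Phi_\infty$ be the limit of this decreasing function and $\varphi>0$ its excess over the limit. The \L ojasiewicz inequality \cite{Loj} states that, for a polynomial on a closed ball, there is $\nu\in[\frac12,1)$ with $|\Phi-\Phi_\infty|^\nu\le C|\nabla\Phi|$ wherever $|\Phi-\Phi_\infty|$ is small enough. Hence $\varphi^\nu\le Cd$ and $(\varphi^{1-\nu})'\le-cd$. It follows that $\int d\,du<\infty$. So $\bx$ converges to the order parameters of a critical point of $\Phi$, which is nonzero by \eqref{sizes}. From now on $X$ and $\Sigma$ denote this limit.

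Equations \eqref{nfb} and \eqref{sizes} give $(4\tau)^2F\to F_\infty(\bx):=-\lambda\cL^{-1}\av{r_\Sigma^2\psi\psi^T}$. Since $F\succeq0$, \eqref{nfd} yields
\begin{equation}\label{Theta}
32M\tau^2\eg\to\Theta=\av{r_\Sigma^2\,(1+\lambda\,\psi\cdot\Omega\psi)}\ \ge\ \Sigma\cdot\cT\Sigma=\tr\Sigma>0 .
\end{equation}
This proves \eqref{amp}, with the square bracket equal to $\kappa\Theta$.

Which critical points are selected? We claim that only a null set of initial states leads to a zero $\bx_*$ of $\mathcal V$ at which the Jacobian has an eigenvalue of positive real part. The idea is that of saddle avoidance \cite{Lee}, but there are two time scales, so we give the cone argument. Let $\by=(4\tau z^\parallel,(4\tau)^{3/2}D,(4\tau)^2F-F_\infty(\bx))$. Then
\[
\tau\dot\bx=\mathcal V(\bx)+O(\tau^{-1/2}),\qquad
\dot\by=\mathcal H(\bx)\by+(\text{terms quadratic in }\by)+O(\tau^{-1/2}).
\]
By analyticity, the error bounds hold in $C^1$ on bounded sets. The matrix $\mathcal H$ is block triangular with the stable diagonal blocks $-H,-\Gamma,\cL$. Consider two solutions that remain in a small ball around $(\bx_*,0)$ for all $\tau\ge T$. Split their difference $\delta$ into its unstable $\bx$-component $\delta_1$, its remaining $\bx$-component $\delta_2$, and its $\by$-component $\delta_3$. In suitable Euclidean norms,
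\[
\tau\tfrac{d}{d\tau}|\delta_1|\ge3c|\delta_1|-\varepsilon|\delta|,\qquad
\tau\tfrac{d}{d\tau}|\delta_2|\le c|\delta_2|+\varepsilon|\delta|,\qquad
\tfrac{d}{d\tau}|\delta_3|\le-c|\delta_3|+\varepsilon|\delta|,
\]
where $\varepsilon$ is arbitrarily small if the ball is small and $T$ is large. The cone $|\delta_1|>\max(|\delta_2|,|\delta_3|)$ is then invariant, and in it $|\delta_1|$ grows without bound. So $\delta$ lies outside the cone. The positions of all such solutions at time $T$ therefore lie on a Lipschitz graph of positive codimension. Countably many balls and integer times $T$ suffice, and the flow maps are local diffeomorphisms. This proves the claim.

Suppose that $X_mh=0$ for a unit vector $h$, which we also regard as a vector of $\mathbb R^n$ supported in block $m$. Under \eqref{grad},
\[
(h\cdot\hat G_mh)'=h\cdot\hat G_mh-\kappa|\hat G_mh|^2+(\text{terms bilinear in }\hat Gh\text{ and }\hat A_mh).
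\]
The last two contributions vanish to second order at $X$, so the Jacobian has the eigenvalue $1$. Consequently, outside a null set of initial states, every $X_m$ has full rank $Z-1$.

Full rank determines the amplitude. Let $E_m$ be the intersection of the range of $X_m$ with the perpendicular space, so that $Z-1-M\le\dim E_m\le Z-1$. Criticality says that $(\cT\Sigma)_m$ is the identity on the range of $X_m$. Hence $\kappa\Sigma_m^\perp$ is the identity on $E_m$. Write $\Sigma=\Sigma^0+\Sigma^1$, where $\kappa\Sigma^0_m$ is the orthogonal projection onto $E_m$. The two parts are orthogonal for all the forms \eqref{blocks}. The perpendicular block of $\Sigma^1_m$ has rank at most $M$, so $\Sigma_m^1$ has rank at most $3M$. Subtracting $\Sigma^0\cdot\cT\Sigma^0=\tr\Sigma^0$ from $\Sigma\cdot\cT\Sigma=\tr\Sigma$ gives
\[
\Sigma^1\cdot\cT\Sigma^1=\tr\Sigma^1\le\sqrt3\,M\,|\Sigma^1| .
\]
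Thus $|\Sigma^1|$ is bounded independently of $K$. Equations \eqref{blocks} and \eqref{Theta} give $\kappa\Theta=\chi\sum_m\dim E_m+O(1)$, which is Theorem 1(a).

For $M=1$ we have $r_{S^\parallel}=-\frac12\psi\,(x^3-x)S^\parallel$ and $\tilde a=-\psi\,(x^2-\frac13)A^T$. Gaussian integration gives $\cT S=\frac\kappa2\{\Lambda,S\}$ with $\Lambda=\operatorname{diag}(\frac13,1,\dots,1)$. At a critical point $\frac\kappa2\{\Lambda,\Sigma\}\Sigma=\Sigma$, so $\Lambda\Sigma^2$ is symmetric. Hence $\Lambda$ commutes with $\Sigma$, and $\kappa\Lambda\Sigma$ is a projection. If $X$ has full rank and $\hat A=0$, then $\kappa\hat G=I$, and the equation
\[
\hat A'=\tfrac12\hat A\,\big(1-\tfrac\kappa3|\hat A|^2-\tfrac{2\kappa}3\hat G\big)
\]
exhibits the unstable eigenvalue $\frac16$. Outside a null set, $\Sigma$ therefore has the eigenvalue $3/\kappa$ along the teacher and $K-2$ perpendicular eigenvalues $1/\kappa$. With $\beta=\lambda/(\lambda_c-\lambda)$ we have $\lambda\Omega=\beta\av{\psi^2}/\av{\psi^4}$. The parallel eigenvalue contributes $3+\frac{27}{25}\beta$ to $\kappa\Theta$, and each perpendicular one contributes $\chi=1+\frac35\beta$. Their sum is the value in (b).

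In case (c) the symmetry is preserved by the flow. It forces $A=0$, $D=0$ and $G=G^d$ with $G_m=q_mI$. The set $q_m=0$ is invariant, because coinciding students remain together. Hence the analytic function $\dot q_m$ is divisible by $q_m$, and $\dot q_m=q_m[-4\kappa q_m+O(\tau^{-3/2})]$. Since $q_m>0$, solving the linear equation for $1/q_m$ gives $4\tau q_m\to1/\kappa$. Thus $\kappa\Theta=(K-M)\chi$, and Theorem 1 is proved.

We turn to the critical learning rate $\lambda=\lambda_c$, where $f=W\cdot F$ becomes an additional soft mode. We return to the coordinates of $(v,U)$ and now scale $v^\perp$ like $U$. Then $A$ has weight $1$ and all other coordinates have weight $2$. Put $t_m=U_m^T\xi=A_m^Tx+\zeta_m$ and $\phi_m'=g'''(x_m)=(x_m^2-1)\psi_m$. With $\theta_m=\phi_m\,v_m^\parallel\cdot x+\frac12\phi_m'|t_m|^2$, the expansions we need are
\begin{align}
e&=\psi\cdot y+e_2+\sum_my_m\big(\theta_m+\tfrac16\phi'_my_m^2\big)+(\text{cubic in }t)+O(\varepsilon^4),\nonumber\\
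e_2&=\ell_{v^\parallel}+\tfrac12\sum_m\phi_m\,(y_m^2+|t_m|^2),\nonumber\\
\bar g_m&=\psi_m+\phi_my_m+\theta_m+\tfrac12\phi_m'y_m^2+O(\varepsilon^3),\nonumber\\
\tilde g_m&=(\phi_m+\phi_m'y_m)\,t_m+(\text{quadratic in }t)+O(\varepsilon^3).\label{exp}
\end{align}
We average over $(y,\zeta)$ by Wick's formula. Writing $[D]$ for a term linear in $D$, and $[DA]$ for one bilinear in $D$ and $A$, we find
\begin{gather}
\dot v_m^\parallel=-\big\langle[\,e_2\psi_m+(\psi\cdot y)\phi_my_m\,]\,x\big\rangle+O_3,\qquad
\dot D=-\Gamma D+O_3,\nonumber\\
\dot F=\cL F+[DA]+O_4,\qquad \dot A=[D]+O_3,\qquad \dot G=[DA]+O_4 .\label{low}
\end{gather}
The linearization has zero eigenvalues belonging to $(A,G,f)$ and negative ones belonging to the fast variables $(v^\parallel,D,F-fW)$. The center manifold theorem \cite{Carr} provides a locally invariant graph over $(A,G,f)$, of any prescribed finite smoothness and tangent to the kernel of the linearization. Near the origin, a suitable norm $\delta$ of the deviation of the fast variables from this graph obeys $\dot\delta\le-c\delta$.

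On the graph the fast variables are $O_2$, because their linearized equations do not contain $A$. By \eqref{low}, a time derivative along the graph then raises the weight by at least one. This gives $\dot D=O_3$, and hence $D=O_3$. Using \eqref{low} again, a time derivative raises the weight by two. It follows that $F=fW+O_4$, and that the leading values of $v^\parallel$ and $D$ are found by setting their derivatives to zero. The unspecified terms in \eqref{exp} enter only through averages that are odd in $y$. These contain a factor $D$ and drop out at the order considered.

Let $p=|A|^2$, $s_m=\tr G_m$ and $s=\sum_ms_m$. In the next formulas we keep only the leading weight, and the constants in the displayed $O$-terms do not depend on $K$. The fast variables are
\begin{equation}\label{slave}
v_m^\parallel=\tfrac12s_mB_m+O(f+p),\qquad
\Gamma D=-\av{\psi a^T}G-fW\av{\psi a^T}+\lambda f\av{\omega\psi a^T},
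\end{equation}
and the mean of $e_2$ at fixed $x$ is $r_{S^\parallel}+O(f)$. The $m$th component of $\dot v_m^\parallel=0$, together with $x_m\phi_m+\phi_m'=-\psi_m$ and \eqref{W}, gives
\[
\av{e_2\phi_m+(\psi\cdot y)\phi_m'y_m}=-f(\Gamma W)_{mm}=-\tfrac12b_1f .
\]
Wick's formula now yields
\begin{align*}
\av{e\,\zeta\tilde g^T}&=D^T\av{\psi a^T}+G\big(\av{aa^T}+2\kappa G^d-\tfrac12b_1f\big),\\
\lambda\av{e^2\tilde g\tilde g^T}&=\lambda f\av{\omega aa^T}+b_2fG^d,\\
-\tfrac12\dot p&=\av{\psi\cdot Da}+\av{a\cdot Ga}+2\av{r_{S^\parallel}^2}+O(fp),\\
\dot f&=2\av{(\lambda\omega\psi-W\psi)\cdot Da}+\lambda\av{\omega e_2^2}-b_0fs+O(f^2+fp).
\end{align*}
The term $-b_0fs$ arises as follows. The mean of $e_2$ does not depend on $s_m$, while the mean of $\theta_m$ is $-\frac12s_m\psi_m+O(f+p)$. The terms proportional to $fs_m$ are therefore obtained by replacing $\psi_m$ with $(1-\frac12s_m)\psi_m$ in $f[\lambda\av{\omega^2}-2\av{|W\psi|^2}]$. Both terms in this bracket equal $Mb_0$, and they have degrees four and two in $\psi$. Permutation symmetry then gives $-b_0fs$.

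Substituting \eqref{slave} and completing squares with the help of \eqref{W}, we arrive at
\begin{subequations}\label{red}
\begin{align}
\dot G&=-\big\{\av{\tilde a\tilde a^T}+2\kappa G^d,\,G\big\}+f\big(b_1G+b_2G^d+\lambda\av{\omega\tilde a\tilde a^T}\big),\label{reda}\\
\dot p&=-4\av{r_{S^\parallel}^2}-2\av{\tilde a\cdot G\tilde a}+O(fp),\label{redb}\\
\dot f&=\lambda\av{\omega r_S^2}-b_0fs+O(f^2+fp).\label{redc}
\end{align}
\end{subequations}
In this part of the proof let $w=f+p+s$. Solutions of \eqref{ode} satisfy \eqref{red} up to errors $O(w^{5/2}+\delta)$, and $\eg=\frac14b_1f+O(w^{3/2}+\delta)$. The constants in these errors may depend on $K$.

Near the origin the region $\delta\le w^3$ is forward invariant. A learning solution enters it, since otherwise $w$ and $\delta$ would decay exponentially, contradicting \eqref{div}. In this region $|\dot w|\le Cw^2$, so $w\ge c/\tau$ for large $\tau$. Moreover \eqref{redc} gives $\dot f\ge cw^2-Cfw$, and hence
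\[
\frac{d}{d\tau}\frac fw\ge w\Big(c-C\frac fw\Big).
\]
Since $\int w\,d\tau=\infty$, we have $\liminf f/w>0$. This proves Theorem 2(a).

For (b) we first show that the denominator in \eqref{bs} is positive. For $M\ge2$, the moments \eqref{mom} give $\cL I=c_1\Gamma+c_2E$, where $E$ has zeros on the diagonal and ones elsewhere, and
\[
c_2=\lambda\av{\psi_1^2}\av{\psi_1}^2\big(\sqrt6-1-3/\sqrt5\big)>0 .
\]
From $I\cdot\cL I\le0$ we get $c_1\le0$, and then $W\cdot\cL I=0$ gives $W\cdot E\ge0$. So the entries of $W$ are nonnegative, as they also are for $M=1$, and \eqref{mom} implies $b_2\le b_1/3$. By \eqref{W}, $Mb_1=2\tr(\Gamma W)$ and $Mb_0=2\tr(\Gamma W^2)$. Since $\tr\Gamma=6\kappa M$, the Cauchy--Schwarz inequality gives $b_1^2\le12\kappa b_0$. With $b=b_1+b_2$ we conclude that $bb_2\le\frac{16}3\kappa b_0<8\kappa b_0$. Therefore
\[
q_*=\Big(4\kappa-\frac{bb_2}{2b_0}\Big)^{-1}\qquad\text{and}\qquad f_*=\frac{b_2q_*}{2b_0}
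\]
are positive, and $C_*=b_1f_*/(4\lambda_c)$.

We now let a hat denote multiplication by $\tau$, and write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms. The equations are autonomous, so we may start at a large time $\tau_0$. We choose initial states with
\[
|\hat f-f_*|<1/n,\qquad \hat p<1,\qquad \|\hat G-q_*I\|_1<q_*/2,\qquad \delta<w^3,\qquad Q-RR^T\succ0 .
\]
This set is open. It contains the point of the center manifold with $A=0$, $\hat G=q_*I$ and $\hat f=f_*$, because there $F=fW+O_4$ and $D=O_3$. We follow a solution for as long as $f_*/2\le\hat f\le2f_*$, and derive bounds with constants independent of $K$. While these bounds hold, the errors in \eqref{red} contribute $O_K(\tau_0^{-1/2})$ to the rescaled equations. We choose $\tau_0$ after $K$, so that they are as small as required.

Equation \eqref{redb} gives $\hat p'\le C\hat p-c\hat p^2+o(1)$, so $\hat p\le C$. The matrices $\av{\tilde a\tilde a^T}$ and $\av{\omega\tilde a\tilde a^T}$ have trace $O(p)$. The diagonal blocks of \eqref{reda} thus read
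\begin{equation}\label{logi}
\hat G_m'=(1+b\hat f)\hat G_m-4\kappa\hat G_m^2+\mathcal R_m,\qquad \|\mathcal R_m\|_1\le C(1+\|\hat G\|).
\end{equation}
Since $\hat G\succeq0$, we have $\|\hat G\|\le M\max_m\|\hat G_m\|$, and \eqref{logi} gives $\|\hat G\|\le C$.

We also need a lower bound on $\hat G$. The functions $\tilde a\cdot h$ lie in a finite-dimensional space independent of $K$, and $\omega>0$. Hence $\lambda\av{\omega\tilde a\tilde a^T}\succeq c\av{\tilde a\tilde a^T}$. If $\gamma$ is the least eigenvalue of $\hat G$ and $h$ is a corresponding unit eigenvector, \eqref{reda} gives
\[
h\cdot\hat G'h\ge\gamma+(c\hat f-2\gamma)\,\tau\av{(\tilde a\cdot h)^2}+(b_2\hat f-4\kappa\gamma)\,h\cdot\hat G^dh-o(1).
\]
This is positive when $\gamma$ equals a sufficiently small constant, so $\hat G\succeq cI$ throughout.

Let $q$ solve $q'=(1+b\hat f-4\kappa q)q$ with initial value $q_*$. It stays between positive constants. By \eqref{logi},
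\[
(\hat G_m/q-I)'=-4\kappa\hat G_m\,(\hat G_m/q-I)+\mathcal R_m/q .
\]
Since $\hat G_m\succeq cI$, variation of constants gives $\|\hat G_m-qI\|_1\le C$. Thus $\hat s=nq+O(1)$ and $\sum_m\tr\hat G_m^2=nq^2+O(1)$. Equations \eqref{blocks} and \eqref{redc} now give
\[
\hat f'=nq\,\big(\tfrac12b_2q-b_0\hat f\big)+O(1).
\]
As $q'=O(1)$, it follows that $\hat f=b_2q/(2b_0)+O(1/n)$. Then $q'=q(1-q/q_*)+O(1/n)$, so $q=q_*+O(1/n)$ and $\hat f=f_*+O(1/n)$. For large $K$ the variable $\hat f$ can therefore never leave $[f_*/2,2f_*]$, and all bounds hold for all times. Finally, $\alpha\eg=b_1\hat f/(4\lambda_c)+o(1)$. Taking the union of the initial sets over large $\tau_0$ proves (b).

For $M=1$ all terms of \eqref{red} can be evaluated. Measure time in units of $1/\av{\psi^2}$. An average with weight $\psi^2$ then becomes an expectation over $x\sim\mathcal N(0,\frac13)$. An average with weight $\lambda_c\psi^4$ becomes twice an expectation over $x\sim\mathcal N(0,\frac15)$. Up to the terms that drop out, \eqref{exp} gives
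\begin{align*}
e\bar g/\psi^2&=y+x\big(v^\parallel-\tfrac32y^2-\tfrac12|t|^2\big)
+y\big[(\tfrac76x^2-\tfrac23)y^2+(\tfrac32x^2-1)|t|^2-3v^\parallel x^2\big],\\
e\tilde g/\psi^2&=\big[-xy+(\tfrac32x^2-1)y^2-x^2(v^\parallel-\tfrac12|t|^2)\big]\,t .
\end{align*}
The fast variables are $v^\parallel=\frac12(3f+p+s)$ and $D=\frac13AG-\frac1{15}fA$. The reduced equations become
\begin{align*}
\dot f&=-\tfrac73f^2-\tfrac{136}{225}fp-2fs+\tfrac1{25}p^2+\tfrac{44}{225}AGA^T+\tfrac15\tr G^2,\\
\dot p&=\tfrac{28}{45}fp-\tfrac29p^2-\tfrac49AGA^T,\\
\dot s&=\tfrac{44}{225}fp+\tfrac{12}5fs-\tfrac49AGA^T-\tfrac23\tr G^2 .
\end{align*}
The six monomials are nonnegative on states, and each has a negative coefficient in $2\dot f+\dot p+\dot s$. For large $C$, the function $L=2f+p+s+C\delta$ therefore satisfies $\dot L\le-cL^2$ near the origin. This proves attraction and $\eg=O(L)=O(1/\alpha)$. Together with (a), it completes the proof of Theorem 2.

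The same expansion applies to a teacher whose output carries Gaussian noise of variance $\sigma^2$. For this case a residual error consistent with $1/K$ was observed numerically in \cite{RWR}, following the small-noise analysis of fully trained networks in \cite{Goldt}. Let $\eta<\eta_c$, and return to the coordinates and notation of \eqref{nf}. The noise replaces $e^2$ by $e^2+M\sigma^2$ in \eqref{ode}. If $\sigma$ is given weight $2$, the only change in \eqref{nf} is the term $\lambda M\sigma^2\Gamma$ added to \eqref{nfb}. Thus \eqref{lyap} becomes
\[
\dot V\le-cV+C\rho^2+C\sigma^2,\qquad \dot\rho\le-c\rho^2+C(w+\sigma)^{5/2}.
\]
Take $\sigma$ small and start near a perfect state. The derivative of $V+C_1\rho$ is at most $-cw^2+C\sigma^2$, so the solution stays near that state and eventually $\rho=O(\sigma)$. At late times the first inequality then gives $w=O(\sigma)$, the second gives $\rho=O(\sigma^{5/4})$, and \eqref{nfa} gives $z^\parallel=O(\sigma^{3/2})$ and $D=O(\sigma^2)$. Hence $F=\lambda M\sigma^2\Omega+O(\sigma^{5/2})$, and for all sufficiently large $\alpha$
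\begin{equation}
\eg=\frac{\eta\sigma^2}{2K}\,\tr(\Gamma\Omega)+O(\sigma^{5/2}),
\end{equation}
where the error constant may depend on $K$. At fixed $\eta$ and $M$ we have $\tr(\Gamma\Omega)=M/(\sqrt3\,\pi)+O(1/K)$. This establishes the observed scaling to leading order in the noise.

In conclusion, the inverse-square law of over-realizable on-line learning holds exactly for $\eta<\eta_c$. For almost every converging trajectory, each group of students spreads over as many directions as it can. The amplitude therefore grows linearly with $K$ at fixed $\eta/K$, and the number of examples needed to reach a sufficiently small error grows like $\sqrt K$. At $\eta=\eta_c$ the spreading couples to the marginal fluctuation mode, and the exponent changes from $2$ to $1$. Our results concern the final approach to the teacher in the limit $N\to\infty$, and do not address the escape from the symmetric plateau. For $M\ge2$, two questions remain open: the generic value of the bounded correction $\Delta$, and the upper bound at $\eta_c$ for narrow students or arbitrary initial states.

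\begin{thebibliography}{99}
\bibitem{BS} M. Biehl and H. Schwarze, J. Phys. A \textbf{28}, 643 (1995).
\bibitem{SS} D. Saad and S. A. Solla, Phys. Rev. Lett. \textbf{74}, 4337 (1995); Phys. Rev. E \textbf{52}, 4225 (1995).
\bibitem{Goldt} S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala, and L. Zdeborov\'a, \emph{Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup}, NeurIPS (2019), arXiv:1906.08632.
\bibitem{RWR} F. Richert, R. Worschech, and B. Rosenow, \emph{Soft mode in the dynamics of over-realizable on-line learning for soft committee machines}, arXiv:2104.14546.
\bibitem{XD} W. Xu and S. S. Du, \emph{Over-parameterization exponentially slows down gradient descent for learning a single neuron}, COLT, PMLR \textbf{195}, 1155 (2023).
\bibitem{ZLC} Z. Zhu, F. Liu, and V. Cevher, \emph{How gradient descent balances features: a dynamical analysis for two-layer neural networks}, ICLR (2025).
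\bibitem{MBB} S. Martin, F. Bach, and G. Biroli, \emph{On the impact of overparameterization on the training of a shallow neural network in high dimensions}, AISTATS (2024).
\bibitem{DDJ} D. Davis, D. Drusvyatskiy, and L. Jiang, \emph{Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth}, arXiv:2409.19791.
\bibitem{WCF} J. Wang, V. Charisopoulos, and M. Fazel, \emph{Local linear convergence of gradient methods for overparameterized Gaussian mixtures}, arXiv:2605.30936.
\bibitem{DB} For the analogous variational formula in least squares, see A. D\'efossez and F. Bach, \emph{Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions}, AISTATS (2015).
\bibitem{Loj} S. \L ojasiewicz, \emph{Ensembles semi-analytiques} (IHES, 1965).
\bibitem{Lee} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, \emph{Gradient descent only converges to minimizers}, COLT (2016).
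\bibitem{Carr} J. Carr, \emph{Applications of Centre Manifold Theory} (Springer, New York, 1981).
\end{thebibliography}

\end{document}
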